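\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{W^{1,1}_0(\Omega)}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}

\title{On monotonicity of a functional with variable exponent under Schwarz symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

We characterize, in every dimension $n$, the exponents for which Schwarz symmetrization does not increase $\int(1+|\nabla u|^2)^{p(x)/2}dx$. For $n=1$ this is a theorem of Bankevich and Nazarov. For $n=2$ we put the criterion in explicit form. For $n\ge3$ we find the weakest sufficient condition of the type $\Delta p\ge b(p)|\nabla p|^2$.

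MSC classes: 26D10, 49Q20, 46E35

}

\section{Introduction}

Let $B_R\subset\R^n$ be the ball of radius $R$ centered at the origin, and let $\Omega=B_1$. For a measurable set $E$ we denote by $E^*$ the ball $B_R$ of the same measure. The Schwarz symmetrization of a function $u\ge0$ is
$$
u^*=\int\limits_0^\infty\chi_{\{u>\tau\}^*}\,d\tau .
$$
By the classical P\'olya--Szeg\H{o} principle (see, e.g., \cite{BS}), $u\in\W$ implies $u^*\in\W$, and $\int|\nabla u^*|^p\le\int|\nabla u|^p$ for every constant $p\ge1$.

For rearrangements in one variable, integrands depending on that variable were studied in \cite{Br,BN1} and recently in \cite{BCFM}. For Schwarz symmetrization, weighted inequalities were derived in \cite{BBMP,ABCMP} from inequalities for the weighted perimeter $P_a(E)=\int_{\partial^*E}a$. Here $\partial^*E$ is the reduced boundary of $E$ in $\R^n$, and surface integrals are taken with respect to $\mathcal H^{n-1}$. We call a weight $a\in C(\overline\Omega)$ {\it isoperimetric} if
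$$
P_a(E^*)\le P_a(E)\qquad\text{for all sets }E\subset\Omega\text{ of finite perimeter.}
$$
For radial functions we write $a(x)=a(r)$, $r=|x|$. By \cite{BBMP}, a nonnegative nondecreasing radial weight is isoperimetric if $(a(t^{1/n})-a(0))\,t^{1-1/n}$ is convex in $t$. For $n\ge2$ all positive powers of $r$ are isoperimetric as well \cite{Cs1,ABCMP}.

Our subject is the functional
$$
\I(u)=\int\limits_\Omega(1+|\nabla u|^2)^{\frac{p(x)}2}dx,\qquad p\in C(\overline\Omega),\quad p\ge1 .
$$
We call $p$ {\it admissible} if $\I(u^*)\le\I(u)$ for all nonnegative $u\in\W$. Bankevich and Nazarov \cite{BN2} (see also \cite{B}) proved that for $n=1$ this happens exactly when $p$ is even and
$$
K(s,x)=s(1+s^{-2})^{\frac{p(x)}2},\qquad s>0,
$$
is jointly convex. They also showed that the result does not pass to Steiner symmetrization in higher dimensions, where $p$ cannot depend on the variable of rearrangement.

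We show that it does pass to Schwarz symmetrization. Put
\begin{equation}\label{h}
F(p,t)=(1+t^2)^{\frac p2}-1,\qquad h_\lambda(p)=\inf_{t>0}\frac{F(p,t)+\lambda}{t},\qquad a_\lambda(x)=h_\lambda(p(x)).
\end{equation}
Our main results are the following.
\begin{itemize}
\item For every $n$, the exponent $p$ is admissible if and only if it is radial and all the weights $a_\lambda$, $\lambda>0$, are isoperimetric. For $n=1$ this gives the theorem of \cite{BN2}.
\item For $n=2$ the criterion is equivalent to the monotonicity of $p(r)$ together with the explicit inequalities (\ref{chord}).
\item For $n\ge3$ and continuous $b$, all radial $C^2$ solutions $p>1$ of $\Delta p\ge b(p)|\nabla p|^2$ are admissible if and only if $b\ge\mathcal B$, where $\mathcal B$ is given by (\ref{B}).
\end{itemize}
In particular, a radial $p$ is admissible whenever $\sqrt{1-1/p}$ is subharmonic. For $n\ge3$ we do not have an explicit test that is both necessary and sufficient for an individual exponent.

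The paper has 7 sections. Necessity and sufficiency of the general criterion are proved in Sections 2 and 3. Section 4 deals with the plane. Section 5 contains the explicit sufficient conditions and the proof of optimality. In Section 6 we extend the negative result of \cite{BN2} to symmetrization in any proper group of variables. Two geometric lemmas are proved in Section 7 (Appendix).

\section{Necessary conditions}

Put $M(s,x)=K(s,x)-s=sF(p(x),1/s)$. The function $F$ is strictly convex in $t$, and $F(p,0)=0$. So for every $t>0$ the number $\lambda=tF_t-F$ is positive, and for this $\lambda$ the infimum in (\ref{h}) is attained at $t$. Hence
\begin{equation}\label{dual}
a_\lambda(x)=\inf_{s>0}\big(M(s,x)+\lambda s\big),\qquad M(s,x)=\max_{\lambda>0}\big(a_\lambda(x)-\lambda s\big).
\end{equation}
For $p>1$ the map $t\mapsto tF_t-F$ is a diffeomorphism of $(0,\infty)$, so $h_\lambda$ is smooth and strictly increasing on $(1,\infty)$. It is continuous at $p=1$, being nondecreasing and upper semicontinuous, and $h_\lambda(1)>0$. Thus $a_\lambda$ is positive and continuous.

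\begin{thm}\label{nec}
Let $\I(u^*)\le\I(u)$ for all Lipschitz functions $u\ge0$ with compact support in $\Omega$. Then $p$ is radial and every $a_\lambda$ is isoperimetric. Moreover, every $a_\lambda$ is subharmonic, and $p(r)$ is nondecreasing.
\end{thm}

\begin{proof}
Take a nonempty smooth open set $E\Subset\Omega$ with outer normal $\nu$, and a smooth function $\sigma>0$ on $\partial E$. Define the constant $\bar\sigma$ by $\int_{\partial E^*}\bar\sigma=\int_{\partial E}\sigma$. For small $\eps>0$ let $u_\eps=\eps$ in $E$,
$$
u_\eps(x+d\,\nu(x))=\eps-d/\sigma(x)\qquad\text{for }x\in\partial E,\quad 0\le d\le\eps\sigma(x),
$$
and $u_\eps=0$ elsewhere. In the layer we have $|\nabla u_\eps|=1/\sigma+O(\eps)$. The function $\mu(\tau)=|\{u_\eps>\tau\}|$ satisfies $-\mu'=\int_{\partial E}\sigma+O(\eps)$ on $(0,\eps)$. Therefore $|\nabla u_\eps^*|=1/\bar\sigma+O(\eps)$ in a shell of width $\eps\bar\sigma+O(\eps^2)$ around $E^*$, and $\nabla u^*_\eps=0$ elsewhere. We subtract $|\Omega|$ from both sides of $\I(u_\eps^*)\le\I(u_\eps)$, divide by $\eps$, and obtain in the limit
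\begin{equation}\label{layer}
\int\limits_{\partial E^*}M(\bar\sigma,x)\le\int\limits_{\partial E}M(\sigma(x),x).
\end{equation}

For $E=B_R$ this says that a constant $s$ minimizes the right-hand side among all $\sigma$ with mean value $s$. Hence $M_s(s,\cdot)$ is constant on $\partial B_R$. Since $s^2M_s(s,x)\to-p(x)/2$ as $s\to\infty$, the exponent is radial.

Now fix $\lambda,\delta>0$. Near each point of $\partial E$ some constant $s$ satisfies $M(s,x)+\lambda s<a_\lambda(x)+\delta$. As $M$ is convex in $s$, a partition of unity gives a smooth $\sigma$ with the same property on all of $\partial E$. Adding $\lambda\int_{\partial E}\sigma$ to both sides of (\ref{layer}) and letting $\delta\to0$, we get $P_{a_\lambda}(E^*)\le P_{a_\lambda}(E)$. A general $E$ is first contracted slightly and then approximated by smooth sets, with convergence of volumes and weak convergence of perimeter measures \cite[Theorem 13.8]{Ma}.

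Finally, let $R,d>0$ and $R+d<1$. Applying the isoperimetric property to a shifted ball, we see that the mean of $a_\lambda(Re+de')$ over unit vectors $e,e'$ is at least $a_\lambda(R)$. This is also the mean of $a_\lambda$ over the sphere of radius $d$ centered at any point of $\partial B_R$. The case $R=0$ follows by continuity. So $a_\lambda$ is subharmonic. By the maximum principle $a_\lambda(r)$ is nondecreasing, and hence so is $p(r)$.
\end{proof}

Subharmonicity of a radial weight is the known condition for stability of centered spheres, see \cite[Section 4]{Cs2}.

\section{Proof of inequality $\I(u^*)\le\I(u)$}

We use the classical level set method (cf. \cite[Section 8]{ABCMP}), choosing the weight separately on each level. No approximation of $u$ is needed, so continuity of $p$ is enough.

\begin{thm}\label{main}
The exponent $p$ is admissible if and only if it is radial and $a_\lambda$ is isoperimetric for every $\lambda>0$.
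\end{thm}

\begin{proof}
In view of Theorem \ref{nec}, only sufficiency remains. Let $0\le u\in\W$, $E_\tau=\{u>\tau\}$ and $\mu(\tau)=|E_\tau|$. We fix a Borel representative of $\nabla u$ and use the coarea formula \cite[Theorem 3.40]{AFP}:
$$
\int\limits_\Omega g|\nabla u|\,dx=\int\limits_0^\infty\Big(\int\limits_{\partial^*E_\tau}g\Big)d\tau\qquad\text{for Borel }g\ge0 .
$$
It shows that for a.e. $\tau$ the function $\sigma=1/|\nabla u|$ is positive and finite a.e. on $\partial^*E_\tau$, and that
\begin{equation}\label{coarea}
\I(u)-|\Omega|=\int\limits_0^\infty\Big(\int\limits_{\partial^*E_\tau}M(\sigma(x),x)\Big)d\tau .
\end{equation}
Applied to truncations of $u$, it gives $\mu(\tau_1)-\mu(\tau_2)\ge\int_{\tau_1}^{\tau_2}\big(\int_{\partial^*E_\tau}\sigma\big)d\tau$ for $\tau_1<\tau_2$. Thus $\int_{\partial^*E_\tau}\sigma\le-\mu'(\tau)$ for a.e. $\tau$.

Write $u^*(x)=U(r)$. The function $U$ is nonincreasing and locally absolutely continuous on $(0,1]$. So almost every $\tau\in(0,\operatorname{ess\,sup}u)$ equals $U(R)$ for a unique $R$, at which $U'(R)$ exists and is negative. Put $s=1/|U'(R)|$. Then $E_\tau^*=B_R$ and $-\mu'(\tau)=\int_{\partial B_R}s$. Since $p$ is radial, (\ref{dual}) provides a single $\lambda$ such that $M(s,x)=a_\lambda(x)-\lambda s$ on $\partial B_R$. Therefore
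$$
\int\limits_{\partial^*E_\tau}M(\sigma(x),x)\ge P_{a_\lambda}(E_\tau)-\lambda\int\limits_{\partial^*E_\tau}\sigma
\ge P_{a_\lambda}(B_R)-\lambda\int\limits_{\partial B_R}s=\int\limits_{\partial B_R}M(s,x).
$$
It remains to integrate in $\tau$ and use (\ref{coarea}) for $u$ and for $u^*$.
\end{proof}

\begin{cor}\label{convex}
If $p$ is radial and $K$ is jointly convex, then $p$ is admissible. For $n=1$ the converse also holds.
\end{cor}

\begin{proof}
By (\ref{dual}), $K$ is jointly convex if and only if all $a_\lambda$ are convex. So the converse for $n=1$ is contained in Theorem \ref{nec}.

Let $a>0$ be radial and convex. If $n=1$ and $x_1<x_2$ are the extreme points of $\partial^*E$, then $a(x_1)+a(x_2)\ge2a(\frac{x_2-x_1}2)\ge P_a(E^*)$. If $n\ge2$, then $a'+(n-1)(a-a(0))/r$ is nondecreasing, which is the condition from \cite{BBMP} quoted in the Introduction. In both cases $a$ is isoperimetric.
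\end{proof}

\section{Two-dimensional case}

We call a positive radial weight $a\in C^\infty(\R^n)$ {\it regular} if $a'(r)>0$ for $r>0$, the function $ra'/a$ is bounded, and $\inf a(r)/r^2>0$. Let $\theta\in[0,\pi]$ be the angle between $x$ and the positive $x_1$-axis. The next lemma is proved in the Appendix.

\begin{lm}\label{star}
Let $n\ge2$ and let $a$ be regular. Among bounded sets of a given positive volume, $P_a$ attains its minimum at a smooth domain $D=\{r<\varrho(\theta)\}$, where $\varrho$ is smooth, positive and nonincreasing.
\end{lm}

\begin{thm}\label{plane}
Let $n=2$. The exponent $p$ is admissible if and only if it is radial and nondecreasing, and for every $\lambda>0$ the function $f(r)=ra_\lambda(r)$ has the following property. If $0<r_1<r_2\le1$, and $g(r)=c_0+c_1r^2$ satisfies $g=f$ at $r_1,r_2$ and $g<f$ on $(r_1,r_2)$, then
\begin{equation}\label{chord}
\pi\max_{[r_1,r_2]}(f-g)\le\int\limits_{r_1}^{r_2}\sqrt{f^2-g^2}\ \frac{dr}r .
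\end{equation}
\end{thm}

\begin{proof}
By Theorems \ref{nec} and \ref{main}, it suffices to show that a positive nondecreasing radial weight $a$ is isoperimetric if and only if $f=ra$ has the stated property. Denote the integral in (\ref{chord}) by $J$.

For $D=\{r<\varrho(\theta)\}$ with Lipschitz $\varrho$ and $D^*=B_R$, and for any $g=c_0+c_1r^2$, we have
\begin{equation}\label{polar}
P_a(D)=2\int\limits_0^\pi f(\varrho)\sqrt{1+(\varrho'/\varrho)^2}\,d\theta,\qquad \int\limits_0^\pi g(\varrho)\,d\theta=\pi g(R).
\end{equation}
If $g$ is as in the statement, then $0<g\le f$ on $[r_1,r_2]$. For $\varrho$ in this range the Cauchy inequality gives
\begin{equation}\label{cauchy}
f\sqrt{1+(\varrho'/\varrho)^2}\ge g+\sqrt{f^2-g^2}\ |\varrho'|/\varrho ,
\end{equation}
with equality when $|\varrho'|/\varrho=\sqrt{f^2-g^2}/g$.

{\it Necessity.} Fix $R\in(r_1,r_2)$. The function
$$
r\mapsto\int\limits_r^R\frac{g(t)\,dt}{t\sqrt{f^2(t)-g^2(t)}}
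$$
is strictly decreasing on $(r_1,r_2)$. Let $\varrho_0$ be its inverse, extended to $\R$, if necessary, by the constants $r_2$ on the left and $r_1$ on the right. For each $\sigma\in\R$ the Lipschitz function $\varrho(\theta)=\varrho_0(\theta+\sigma)$ gives equality in (\ref{cauchy}). As $\sigma$ runs over $\R$, the area of $D$ changes continuously from $\pi r_2^2$ to $\pi r_1^2$, so we can choose $\sigma$ with $D^*=B_R$. Since $\varrho$ is monotone,
$$
2\pi f(R)\le P_a(D)\le2\pi g(R)+2J,
$$
and (\ref{chord}) follows.

{\it Sufficiency.} First let $D=\{r<\varrho(\theta)\}\subset\Omega$, where $\varrho$ is smooth, positive and nonconstant, and let $D^*=B_R$. Consider the convex envelope of $v\mapsto f(\sqrt v)$ on $[\min\varrho^2,\max\varrho^2]$. Let $c_0+c_1v$ be its supporting line at the interior point $R^2$, and put $g=c_0+c_1r^2$. Then $g\le f$ on the range of $\varrho$.

If $g(R)=f(R)$, then (\ref{polar}) gives $P_a(D)\ge2\pi f(R)$. Otherwise $R$ belongs to an interval $(r_1,r_2)$ as in the statement, contained in the range of $\varrho$. We use (\ref{cauchy}) where $\varrho\in(r_1,r_2)$, and $f\ge g$ elsewhere. This yields
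$$
P_a(D)\ge2\pi g(R)+2J\ge2\pi f(R)=P_a(D^*).
$$

Now let $E\subset\Omega$ be any set of finite perimeter and positive area. Approximate $a$ uniformly on $[0,1]$ by smooth positive nondecreasing functions $\tilde a_j(r)$, constant near $0$ and for $r\ge2$. The weights $b_j=\tilde a_j+r^{2j}/j$ are regular. Lemma \ref{star} gives domains $D_j=\{r<\varrho_j(\theta)\}$ with $|D_j|=|E|$ and
$$
P_{b_j}(D_j)\le P_{b_j}(E)\to P_a(E).
$$
Put $m_j=\max(1,\max\varrho_j)$. Since $\min\varrho_j\le1$, we have $\int_1^{m_j}b_j\,dr\le P_{b_j}(D_j)$, whence $m_j\to1$. The domains $D_j'=m_j^{-1}D_j$ lie in $\Omega$, and by the previous step
$$
P_a\big((D_j')^*\big)\le P_a(D_j')\le(1+o(1))P_{b_j}(D_j).
$$
In the limit we obtain $P_a(E^*)\le P_a(E)$.
\end{proof}

\section{On explicit sufficient conditions}

The following lemma is also proved in the Appendix.

\begin{lm}\label{logsub}
A positive radial weight $a\in C(\overline\Omega)$ is isoperimetric if $\ln a$ is subharmonic in $\Omega$.
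\end{lm}

To apply it we differentiate $h=h_\lambda$. Let $p>1$, let $t$ be the minimum point in (\ref{h}), and put
$$
q=p-1,\qquad w=t^2,\qquad \xi=\frac{\ln(1+w)}w .
$$
The equation $\lambda=tF_t-F$ reads $\lambda=1+(1+w)^{\frac p2-1}(qw-1)$. Also $h=F_t$ and $h'=F_p/t$. Hence, for fixed $\lambda$,
\begin{equation}\label{first}
\frac{h'}h=\frac{(1+w)\xi}{2p}\ge\frac1{2p},\qquad
\frac{dw}{dp}=-\frac{w(1+w)\big(2+\xi(qw-1)\big)}{p(1+qw)} .
\end{equation}
Since $\frac d{dw}\ln\big((1+w)\xi\big)=\frac{1-\xi}{w(1+w)\xi}$, we obtain $(\ln h)''=-\mathsf B\,(\ln h)'$, where
\begin{equation}\label{B}
\mathsf B(w,p)=\frac1p\Big(2+\frac{2/\xi-4+\xi-qw\xi}{1+qw}\Big).
\qquad\text{We put}\quad\mathcal B(p)=\sup_{w>0}\mathsf B(w,p).
\end{equation}
Consequently $h''=-\mathsf A\,h'$ with $\mathsf A(w,p)=\mathsf B(w,p)-h'/h$. For $p\in C^2$, $p>1$, this gives
\begin{equation}\label{lap}
\Delta a_\lambda=h'\big(\Delta p-\mathsf A|\nabla p|^2\big),\qquad
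\Delta\ln a_\lambda=\frac{h'}h\big(\Delta p-\mathsf B|\nabla p|^2\big).
\end{equation}
The product $q\mathsf A$ is the function $A(w,q)$ of \cite[Section 4]{BN2}.

\begin{thm}\label{suff}
Let $n\ge1$ and let $p$ be radial. Each of the following conditions implies that $p$ is admissible.

{\bf 1}. $p\in C^2(\Omega)$, $p>1$, and $\Delta p\ge\mathcal B(p)|\nabla p|^2$.

{\bf 2}. The function $\sqrt{1-1/p}$ is subharmonic.
\end{thm}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{logsub}, it suffices to check that every $\ln a_\lambda$ is subharmonic. In case {\bf 1} this follows from (\ref{lap}).

For case {\bf 2} put $G=\sqrt{1+w}$. The midpoint rule underestimates the integral $1/\xi=\int_0^1G^{2\tau}d\tau$, and Simpson's rule overestimates it. So $G\le1/\xi\le(1+4G+G^2)/6$, and
$$
\frac2\xi-4+\xi-\frac w2\le\frac1G-\frac{(G-4)^2+3}6\le0 .
$$
Indeed, the last fraction is at least $7/6$ for $1\le G\le2$, and at least $1/2$ for $G\ge2$. Therefore
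\begin{equation}\label{bound}
\mathcal B(p)\le\frac2p+\frac1{2pq}=-\frac{\Psi''(p)}{\Psi'(p)},\qquad\text{where }\Psi(p)=\sqrt{1-1/p}.
\end{equation}
Thus $\ln h_\lambda\circ\Psi^{-1}$ is increasing and convex on $[0,1)$. Its composition with the subharmonic function $\Psi(p(x))$ is subharmonic.
\end{proof}

For instance, if $n\ge2$, then $p=(1-r^\kappa/2)^{-1}$ is admissible for every $\kappa>0$. For $\kappa<1$ this exponent is not convex, so it is not admissible for $n=1$.

We turn to optimality. The proof uses the second order expansion for nearly spherical sets (cf. \cite{Fu}) around a sphere passing close to the origin.

\begin{lm}\label{pert}
Let either $n\ge3$ and $\gamma>0$, or $n=2$ and $\gamma>2-12/\pi^2$. Then there is a radial subharmonic $V\in C^\infty(\overline\Omega)$ with the following property. If continuous weights $b_\eps$ satisfy
$$
\ln b_\eps=\eps V-\tfrac\gamma2\eps^2V^2+o(\eps^2)\qquad\text{uniformly as }\eps\to+0,
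$$
then $b_\eps$ is not isoperimetric for small $\eps$.
\end{lm}

\begin{proof}
After a dilation we may work in $B_3$ instead of $\Omega$. Put $\Gamma(r)=\int_1^rt^{1-n}dt$, and fix $x_0$ with $|x_0|=d\in(0,1)$. Let $V$ be the mollification of $\Gamma(|x|)$ with a radial kernel supported in $B_{(1-d)/2}$. It is subharmonic and equals $\Gamma$ outside this ball. For $e\in S=\partial B_1$ and $\rho$ close to $1$ we have the expansion
$$
V(x_0+\rho e)=\Gamma(\rho)+\sum_{j\ge1}\rho^{2-n-j}V_j(e),
$$
where $V_j$ is a spherical harmonic of degree $j$. Norms below are taken in $L^2(S)$. Put
$$
f=\sum_{j=1}^J\frac{V_j}{j+n-1},\qquad E_\eps=\{x_0+\rho e:\ 0\le\rho<1+\eps f(e)+\eps^2c_\eps\},
$$
where $c_\eps$ is chosen so that $E_\eps^*=B_1$. Then $c_\eps|S|\to-\frac{n-1}2\|f\|^2$. With the notation $\Sigma_J=\sum_{j\le J}\frac{j-1}{j+n-1}\|V_j\|^2$, Taylor's formula gives
\begin{align*}
\mathcal H^{n-1}(\partial E_\eps)-|S|&=\frac{\eps^2}2\big(\|\nabla_Sf\|^2-(n-1)\|f\|^2\big)+o(\eps^2)=\frac{\eps^2}2\Sigma_J+o(\eps^2),\\
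\int\limits_{\partial E_\eps}V&=\eps\int\limits_S\big((n-1)V+\partial_\rho V\big)\big|_{\rho=1}\,f+o(\eps)=-\eps\Sigma_J+o(\eps).
\end{align*}
Since $b_\eps=1+\eps V+\frac{1-\gamma}2\eps^2V^2+o(\eps^2)$ and $V=0$ on $\partial B_1$, we get
$$
P_{b_\eps}(E_\eps)-P_{b_\eps}(B_1)=\frac{\eps^2}2\Big((1-\gamma)\sum_{j\ge1}\|V_j\|^2-\Sigma_J\Big)+o(\eps^2).
$$
As $J\to\infty$, the expression in parentheses tends to
$$
Q(d)=\sum_{j\ge1}\Big(\frac n{j+n-1}-\gamma\Big)\|V_j\|^2 .
$$
So it suffices to find $d$ with $Q(d)<0$.

If $n=2$, then $\|V_j\|^2=\pi d^{2j}/j^2$, and $Q(d)\to\pi\big(\frac{\pi^2}3-2-\gamma\frac{\pi^2}6\big)<0$ as $d\to1$.

Let $n\ge3$. The function $V(x_0+e)$ has zero mean on $S$ and does not exceed $1/(n-2)$. So it is bounded in $L^1(S)$, and each $\|V_j\|$ stays bounded as $d\to1$. On the other hand, $\sum\|V_j\|^2\to\infty$ by Fatou's lemma, because $2(n-2)\ge n-1$. All but finitely many coefficients in $Q$ are less than $-\gamma/2$. Hence $Q(d)\to-\infty$.
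\end{proof}

\begin{thm}\label{sharp}
{\bf 1}. Let $n\ge3$ and $b\in C(1,\infty)$. The inequality $\Delta p\ge b(p)|\nabla p|^2$ implies admissibility for all radial $p\in C^2(\overline\Omega)$, $p>1$, if and only if $b\ge\mathcal B$ on $(1,\infty)$.

{\bf 2}. For every $n\ge2$ there is a smooth radial exponent which is not admissible, although all $a_\lambda$ are subharmonic.
\end{thm}

\begin{proof}
Take $p_0>1$, $w>0$ and $\varkappa<\mathsf B(w,p_0)$. Let $\lambda$ correspond to $(w,p_0)$, and let $h=h_\lambda$. Define $g$ near $0$ by
$$
g''=\varkappa g'^2,\qquad g(0)=p_0,\qquad g'(0)=h(p_0)/h'(p_0).
$$
Then $(\ln h\circ g)'(0)=1$ and $(\ln h\circ g)''(0)=-\gamma$, where
$$
\gamma=g'(0)\big(\mathsf B(w,p_0)-\varkappa\big)=1-g'(0)\big(\varkappa-\mathsf A(w,p_0)\big)>0 .
$$
Suppose that Lemma \ref{pert} applies to this $\gamma$, and put $p=g(\eps V)$. For small $\eps>0$ this exponent is smooth, radial and uniformly close to $p_0$, and
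$$
\Delta p=\eps g'\Delta V+\varkappa|\nabla p|^2\ge\varkappa|\nabla p|^2 .
$$
By Lemma \ref{pert} the weight $a_\lambda/h(p_0)$ is not isoperimetric. By Theorem \ref{nec}, $p$ is not admissible.

{\bf 1}. If $b\ge\mathcal B$, we apply Theorem \ref{suff}. If $b(p_0)<\mathcal B(p_0)$, we choose $w$ and $\varkappa$ so that $b(p_0)<\varkappa<\mathsf B(w,p_0)$. For small $\eps$ the exponent constructed above satisfies $b(p)<\varkappa$, so it is a counterexample.

{\bf 2}. Let $\varkappa$ be the supremum of $\mathsf A(w,p)$ over $w>0$, $2<p<3$. It is finite by (\ref{bound}). Choose $(w,p_0)$ in this range with $\varkappa-\mathsf A(w,p_0)<1/30$. By (\ref{first}) we have $\varkappa<\mathsf B(w,p_0)$ and $g'(0)<6$, so $\gamma>4/5>2-12/\pi^2$. For small $\eps$ the exponent constructed above takes values in $(2,3)$, and all its weights are subharmonic by (\ref{lap}).
\end{proof}

Thus subharmonicity of all $a_\lambda$ characterizes the admissible radial exponents only for $n=1$.

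\section{Symmetrization in a part of the variables}

Let $\mathcal O\subset\R^m$, $m\ge1$, be a bounded domain, and let $p(x',y)\ge1$ be continuous on $\overline{\mathcal O\times\Omega}$. In this section $u^*$ is the Schwarz symmetrization in $y\in\Omega$ for each fixed $x'\in\mathcal O$, and
$$
\widehat\I(u)=\int\limits_{\mathcal O\times\Omega}(1+|\nabla u|^2)^{\frac{p(x',y)}2}dx'dy .
$$
For $n=1$ and $C=1$ the next statement is \cite[Theorem 5]{BN2}.

\begin{thm}
Let $\widehat\I(u^*)\le C\,\widehat\I(u)$ for some constant $C$ and all nonnegative $u\in C_0^\infty(\mathcal O\times\Omega)$. Then $p$ does not depend on $y$.
\end{thm}

\begin{proof}
Otherwise there are numbers $p_1<p_2$, a cube $Q\subset\mathcal O$ and balls $U_1,U_2\Subset\Omega$ such that $p\le p_1$ on $Q\times U_1$ and $p\ge p_2$ on $Q\times U_2$. Let $y_2$ be the center of $U_2$. After shrinking $U_1$, we can choose nonnegative functions $\psi\in C_0^\infty(U_1)$, $\psi\not\equiv0$, and $v\in C_0^\infty(\Omega\setminus\overline{U_1})$ with $|\{v>0\}|=|B_{|y_2|}|$. Then $v^*=0$ and $(v+\psi)^*\ge\delta>0$ on a set $U\subset U_2$ of positive measure.

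Take $0\le\chi\in C_0^\infty(Q)$ equal to $1$ on a smaller cube $Q'$, and put
$$
u_j=\chi(x')\big(v(y)+\psi(y)\sin^2jx_1'\big).
$$
Then $\widehat\I(u_j)=O(j^{p_1})$. On $Q'\times U$ the Lipschitz function $u_j^*$ vanishes where $\sin jx_1'=0$, and is at least $\delta$ where $\cos jx_1'=0$. So $\int_{Q'\times U}|\nabla u_j^*|\ge cj$ for large $j$, with $c>0$. H\"older's inequality gives $\widehat\I(u_j^*)\ge c'j^{p_2}$, a contradiction.
\end{proof}

\section{Appendix}

The plan of symmetrizing a minimizer and studying its meridian is borrowed from Chambers' proof of the log-convex density theorem \cite{Ch}, where volume and perimeter carry the same weight. The function $\Phi$ below is a weighted version of the flux of a surface of constant mean curvature, see \cite{KKS}. We need two known facts.

\begin{prop}\label{cap}
{\rm\cite[Theorem 1.1]{CPS}.} Let $E$ have finite volume and perimeter. Replace each section $E\cap\partial B_r$ by the spherical cap of the same area centered on the positive $x_1$-axis. Then the volume is preserved, and the perimeter in $\{|x|\in I\}$ does not increase for any Borel set $I\subset(0,\infty)$.
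\end{prop}

\begin{prop}\label{reg}
{\rm\cite[Section 3]{Mo}}; see also {\rm\cite[Chapter 28]{Ma}.} Let $a$ be smooth and positive, and let $E$ minimize $P_a$ among bounded sets of the same volume. Then, after a modification on a null set, $\partial E$ is smooth outside a closed set of dimension at most $n-8$. At every point of $\partial E$ there is a tangent cone, and it locally minimizes the perimeter. If this cone is a half-space, then $\partial E$ is smooth near the point.
\end{prop}

To match the setting of \cite[Section 3.10]{Mo}, note that $P_a(E)$ and $|E|$ are the perimeter and the volume for the metric $a^{-2}dx^2$ with density $a^n$.

\begin{proof}[Proof of Lemma \ref{star}]
{\it Existence.} Fix the volume $v$. Let $E$ be bounded, with $|E|=v$ and $P_a(E)\le P_a(E^*)$, and put $\mu=|E\setminus B_\rho|$. We have $\operatorname{div}(ax/r)\ge a/r\ge C_0r$ with $C_0>0$. So for a.e. $\rho$ the divergence theorem in $E\setminus B_\rho$ gives
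$$
P_a(E\cap B_\rho)\le P_a(E)-C_0\rho\mu .
$$
In particular, $\mu\le v/2$ for large $\rho$. Since $ra'/a$ is bounded, the dilation of $E\cap B_\rho$ that restores the volume multiplies $P_a$ by at most $1+C_1\mu$. Thus, for a large $\rho$ depending only on $a$ and $v$, the set $E$ can be replaced by a subset of $B_{2\rho}$ without increasing $P_a$.

By compactness and lower semicontinuity a minimizer $E$ exists. By Proposition \ref{cap} we may assume that its sections are caps centered on the positive $x_1$-axis.

{\it Smoothness.} By Proposition \ref{reg} and rotational invariance, singular points can lie only on the axis. The same is true for a tangent cone at such a point. Off the axis, the boundary of this cone consists of surfaces $\theta=const$ with zero mean curvature, which forces $\theta=\pi/2$. So the cone is a half-space, and $\partial E$ is smooth.

{\it The meridian.} We work in the half-plane $(x_1,y)=(r\cos\theta,r\sin\theta)$, $y\ge0$. The maximum of $r$ on $\overline E$ is attained on the positive axis. Starting from this point, we follow the meridian of $\partial E$ with arc length $t\in[0,t_*]$ until it first returns to the axis. It meets the axis orthogonally at both ends.

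Write the outer normal as $(\cos\beta,\sin\beta)$ with $\beta=\theta+\alpha$ and $\alpha(0)=0$. Since the sections are caps, $0\le\alpha\le\pi$. From now on we use the notation
$$
N=n-1,\qquad c=\cos\alpha,\qquad s=\sin\alpha,\qquad T=\cot\theta .
$$
Then $\dot r=-s$, $r\dot\theta=c$ and $\dot y=\cos\beta$. The Euler equation is
\begin{equation}\label{euler}
a\Big(\dot\beta+(N-1)\frac{\sin\beta}y\Big)+a'c=\Lambda ,
\end{equation}
where $\Lambda$ is a constant. At $t=0$ the mean curvature is positive and $c=1$, so $\Lambda>0$. Put
$$
\Phi=\frac\Lambda Ny^N-ay^{N-1}\sin\beta,\qquad k=\frac{ra'}a,\qquad L=\frac{\Lambda r}{Na},\qquad\eta=\frac{r\Phi}{ay^N}=L-c-sT .
$$
From (\ref{euler}) we obtain
\begin{equation}\label{flux}
\dot\Phi=a'y^{N-1}\cos\theta,\qquad\Phi(0)=\Phi(t_*)=0,\qquad r\dot\alpha=sT+N\eta-kc .
\end{equation}

We claim that $c>0$ on $[0,t_*)$. Suppose that $t_1<t_*$ is the first zero of $c$. Then $\theta$ increases on $[0,t_1]$, and $\Phi(t_1)>0$. Indeed, this follows from (\ref{flux}) if $\theta(t_1)\le\pi/2$, and from $\sin\beta(t_1)<0$ otherwise.

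Let $t_2\in(t_1,t_*]$ be the next zero of $\Phi$. At any zero of $c$ in $[t_1,t_2)$ we have $r\dot\alpha=L+(N-1)\eta>0$. Hence $c<0$ and $\theta$ decreases on $(t_1,t_2)$. Moreover, $\theta>\pi/2$ there, since otherwise $\Phi$ would increase from some point up to $t_2$. So $\pi<\beta<2\pi$, and
\begin{equation}\label{lower}
\Phi>\Lambda y^N/N\qquad\text{on }(t_1,t_2).
\end{equation}
It follows that $y(t_2)=0$, that is, $t_2=t_*$. As $\sin\theta\ge\sin\theta(t_1)>0$ on $(t_1,t_2)$, the meridian ends at the origin. Since $a'(0)=0$, (\ref{flux}) now gives $\Phi=O((t_*-t)^{N+1})$, while $y\sim t_*-t$. This contradicts (\ref{lower}) and proves the claim.

So $\theta$ increases along the whole meridian, and by (\ref{flux}) it eventually exceeds $\pi/2$. A meridian ending at the origin would have $\theta\to\pi/2$. Hence it ends on the negative half-axis, with $c=1$. Thus it is a graph $r=\varrho(\theta)$, $0\le\theta\le\pi$, where $\varrho$ is smooth, positive and nonincreasing.

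For a.e. $\rho\in(\varrho(\pi),\varrho(0))$ this graph crosses $\partial B_\rho$ transversally, necessarily at the edge of the cap $E\cap\partial B_\rho$. Therefore $E\subset D=\{r<\varrho(\theta)\}$ up to a null set, and $P_a(D)\le P_a(E)$. If $|D|>v$, a contraction of $D$ contradicts minimality. So $E=D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{logsub}]
For $n=1$ the weight is convex, and the assertion was checked in Corollary \ref{convex}. Let $n\ge2$.

{\it Step 1.} Let $a$ be regular and $\Delta\ln a>0$. We show that the minimizer $D$ from Lemma \ref{star} is a centered ball. We keep the notation of the previous proof; recall that $r>0$ and $c>0$ on $[0,t_*]$. Let $t_0\in(0,t_*]$ be the first positive zero of $\Phi$. On $(0,t_0)$ put
$$
\D=r\frac d{dt},\qquad z=\frac{N\eta}k=\frac{N\Phi}{a'y^N}>0,\qquad m=\frac{r\,\Delta\ln a}{(\ln a)'}=\frac{ra''}{a'}+N-k>0 .
$$
By (\ref{flux}) and the relation $\D y/y=Tc-s$,
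\begin{equation}\label{z}
\D z=NT(1-zc)+N\eta s+mzs .
\end{equation}

Define $\ell>0$ and $\phi\in[0,\alpha]$ by
$$
\ell\cos\phi=c+\eta=L-sT,\qquad\ell\sin\phi=s .
$$
Note that $\ell\ge1+\eta c$. Since $\D L=(k-1)sL$ and $\D T=-(1+T^2)c$, we have
$$
\ell^2\D\phi=L\big(c\,\D\alpha-(k-1)s^2\big)-cs^2(1+T^2).
$$
We substitute $\D\alpha$ from (\ref{flux}) and use $s^2(1+T^2)=\ell^2-L(L-2sT)$. This gives
\begin{equation}\label{phi}
\D\phi=-c+L\ell^{-2}\big(1+\eta c-k(1-zc)\big).
\end{equation}

We compare $z$ with
$$
\zeta=\zeta(\phi)=\frac N{\sin^N\phi}\int\limits_0^\phi\sin^{N-1}\tau\,d\tau .
$$
This function is smooth on $[0,\pi/2]$, with $\zeta(0)=1$ and $\zeta'(0)=0$. From $\cos\phi\le\cos\tau\le1$ we get $\zeta\cos\phi\le1\le\zeta$. Also
$$
\zeta'\sin\phi=N(1-\zeta\cos\phi)\ge0 .
$$
By (\ref{z}) and (\ref{phi}),
\begin{equation}\label{ode}
\D(z-\zeta)+(NTc+\omega)(z-\zeta)=mzs+\mathcal R ,
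\end{equation}
where the coefficient $\omega=\zeta'Lkc/\ell^2$ is bounded, and
$$
\mathcal R=NT(1-\zeta c)+N\eta s+\zeta'c-\zeta'L\ell^{-2}\big(1+\eta c-k(1-\zeta c)\big).
$$

Let us check that $\mathcal R\ge0$. If $s=0$, then $c=1$, $\phi=0$ and $\mathcal R=0$. Let $s>0$. We use the inequalities $1-\zeta c\ge1-\zeta\cos\phi\ge0$ and $1+\eta c\le\ell$, and the identities $sT=L-\ell\cos\phi$ and $s\zeta'=N\ell(1-\zeta\cos\phi)$. They give
\begin{align*}
\frac sN\mathcal R&\ge(L-\ell\cos\phi)(1-\zeta c)+\eta s^2+(1-\zeta\cos\phi)(\ell c-L)\\
&=L\zeta(\cos\phi-c)+c(\ell-1-\eta c)\ge0 .
\end{align*}

Now consider
$$
Y=(z-\zeta)\sin^N\theta=\frac{N\Phi}{a'r^N}-\zeta\sin^N\theta .
$$
By (\ref{ode}), $\D Y+\omega Y\ge mzs\sin^N\theta\ge0$. So $Y\exp\int_0^t(\omega/r)\,dt$ is nondecreasing on $(0,t_0)$. Its limit at $0$ is zero, and its limit at $t_0$ is nonpositive. Hence $Y\equiv0$ and $s\equiv0$ on $(0,t_0)$. Since $\zeta\ge1$, we also get $\sin\theta(t_0)=0$, so $t_0=t_*$. Thus $r$ is constant along the meridian.

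{\it Step 2.} Let $a$ be as in the lemma, and let $E^*=B_R$. We may assume that $0<R<1$. A radial subharmonic function in $\Omega$ is a convex nondecreasing function of $\Gamma(r)=\int_1^rt^{1-n}dt$. So there are $C>0$ and $\kappa\ge0$ such that $a\ge Ce^{\kappa\Gamma}$, with equality at $r=R$.

If $\kappa=0$, the classical isoperimetric inequality gives $P_a(E)\ge P_a(B_R)$. If $\kappa>0$, the weights
$$
b_\delta=C(1+\delta r^2)\exp\big(\kappa\,\Gamma(\sqrt{r^2+\delta})\big),\qquad\delta>0,
$$
are regular, and
$$
\Delta\ln b_\delta=\frac{2\delta\big(n+(n-2)\delta r^2\big)}{(1+\delta r^2)^2}+\frac{\kappa n\delta}{(r^2+\delta)^{\frac n2+1}}>0 .
$$
By Step 1, $P_{b_\delta}(E)\ge P_{b_\delta}(B_R)$. As $\delta\to0$, the weights $b_\delta$ converge to $Ce^{\kappa\Gamma}$ uniformly on $\overline\Omega$. Hence $P_a(E)\ge P_a(B_R)$.
\end{proof}

\end{document}
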